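# Progressive Decoupling in the Dynamics for Convex Optimal Control with State Constraints and Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar's method of progressive decoupling in the dynamics solves convex problems of Bolza by minimizing separately at each instant of time. Its theory excludes state constraints and impulsive controls, which can make optimal arcs jump and so leave the Hilbert space where the method operates. We show that the unmodified method handles both at once. The running cost can be any time-independent closed proper convex function, subject to Slater-type conditions on the primal and dual problems and a compatibility condition at the endpoints. Even when neither problem has a solution in the Hilbert space, the unaveraged primal and dual iterates stay bounded in total variation, all their pointwise cluster points are optimal arcs of bounded variation, and the costs of the decoupled iterates converge at the rate $O(k^{-1/8})$. The estimates hold with mesh-independent constants for all sufficiently fine midpoint discretizations, whose optimal values converge at the rate $O(h^{1/3})$. Examples show that subsequences cannot be avoided, that the endpoint condition cannot be dropped, and that with measurably time-dependent data the iterates can fail to approach the solution set.

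**Keywords:** *progressive decoupling, Douglas–Rachford splitting, convex problems of Bolza, state constraints, impulsive control, arcs of bounded variation, mesh independence.*

**MSC classifications:** 49M27, 49M25, 49N15, 49N25, 65K10

## 1 Introduction

A convex problem of Bolza is specified by closed proper convex functions $L$ and $l$ on $\mathbb R^n\times\mathbb R^n$, whose infinite values encode the dynamics and all constraints. It asks to

$$(P)\qquad \text{minimize } \mathcal J(x)=\int_{t_0}^{t_1}L(x(t),\dot x(t))\,dt+l(x(t_0),x(t_1)).$$

Its dual [12], in terms of $\tilde L(p,q)=L^*(q,p)$ and $\tilde l(p_0,p_1)=l^*(p_0,-p_1)$, is to

$$(D)\qquad \text{maximize } -\tilde{\mathcal J}(p)=-\int_{t_0}^{t_1}\tilde L(p(t),\dot p(t))\,dt-\tilde l(p(t_0),p(t_1)).$$

Rockafellar [16] proposed solving the two together by decomposition in time. Let $\mathcal A^2$ be the space of arcs with derivative in $\mathcal L^2=\mathcal L^2([t_0,t_1],\mathbb R^n)$. On $\mathcal H=\mathcal L^2\times\mathcal L^2\times\mathbb R^n\times\mathbb R^n$ consider the mutually conjugate functions

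$$\Phi(z,w,c_0,c_1)=\int L(z,w)\,dt+l(c_0,c_1),\qquad \Phi^*(q,y,b_0,b_1)=\int L^*(q,y)\,dt+l^*(b_0,b_1).$$

Over $\mathcal A^2$, problem $(P)$ minimizes $\Phi$ on the *linkage subspace* $\mathcal S$ of elements $(x,\dot x,x(t_0),x(t_1))$, and $(D)$ minimizes $\Phi^*$ on $\mathcal S^\perp$. The *progressive decoupling algorithm* [15] alternates between a proximal step on $\Phi$, which splits into one small problem for each $t$, and a projection onto $\mathcal S$. In this convex setting it is Spingarn's method [18] and an instance of Douglas–Rachford splitting [6]. If there are $\zeta\in\mathcal S$ and $\omega\in\mathcal S^\perp$ with $\omega\in\partial\Phi(\zeta)$, its iterates converge weakly to such a pair [15, Theorem 1].

That hypothesis calls for optimal arcs in $\mathcal A^2$. It is secured in [16] with growth conditions under which the sets

$$X=\{x\mid \exists w:\ L(x,w)<\infty\},\qquad \tilde X=\{p\mid \exists q:\ \tilde L(p,q)<\infty\}$$

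are all of $\mathbb R^n$. When $X\ne\mathbb R^n$ there is a state constraint, its multiplier is a measure, and $p$ may jump. When $\tilde X\neq\mathbb R^n$ the cost grows at most linearly in some directions of velocity, and $x$ may jump. Both features are present in as basic a model as the minimum-fuel problem

$$\text{minimize }\int|u|\,dt\ \text{ subject to }\ \dot x=Ax+Bu,\quad x(t)\in X,\quad x(t_0),\,x(t_1)\text{ given}.\tag{1.1}$$

The iteration then need not have a fixed point. Section 4 of [16] asks whether the method can be extended to such problems and considers the prospect daunting. It also points out the lack of a theory connecting discretized convex problems of Bolza with the continuous ones.

We answer both questions for time-independent $L$, under Slater-type conditions and an endpoint condition (Assumption 2.1). No smoothness, strict convexity or superlinear growth is required, and the algorithm needs no change. Its iterates may be unbounded in $\mathcal H$, but they are bounded in total variation and cluster only at optimal arcs of bounded variation (Theorems 4.3 and 4.4). The error estimates are uniform over fine meshes.

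The key is Theorem 3.2. If $\zeta$ and $\omega$ miss their subspaces by a small distance $D$, then $\Phi(\zeta)+\Phi^*(\omega)\ge -CD^{2/3}$. This is proved by cutting a short piece out of a trajectory and averaging over shifts of the rest. It limits the growth of the iterates in $\mathcal H$ to $k^{1/4}$, which in turn forces the steps to shrink like $k^{-3/8}$. The duality gap is at most the product of the two.

The duality theory for arcs of bounded variation is due to Rockafellar [13], [14], with extensions by Pennanen and Perkkiö [11]. Splitting in discrete time appears in [10]. Burachik, Caldwell and Kaya [3] apply Douglas–Rachford splitting to state-constrained linear-quadratic problems, working with $\mathcal L^2$ multipliers and the standard convergence theorem. Dontchev and Hager [5] estimate discretization errors for state-constrained problems under smoothness and second-order conditions.

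In the absence of fixed points, Ryu, Liu and Yin [17] show in finite dimensions, under strong duality, that the running mean and the lower limit of the objective values are optimal. Last-iterate results are known with a strongly convex penalty [8] or with one smooth term [9]. Neither structure is available here, and Theorem 5.4 will show that strong duality cannot replace it.

Section 2 sets up the problems and the algorithm. Section 3 proves the duality estimate, Section 4 derives convergence, and Section 5 gives the counterexamples.

## 2 Admitting jumps and meshes

Let $\tau=t_1-t_0$, and let $\mathcal B$ be the space of functions $x:[t_0,t_1]\to\mathbb R^n$ of bounded variation. Extend each such $x$ to $\mathbb R$ by the constants $x(t_0)$ and $x(t_1)$. Its distributional derivative is then a measure $dx=\dot x\,dt+d^sx$ on $[t_0,t_1]$, with $d^sx$ singular.

The recession function $L^\infty$ is the support function of $\operatorname{dom}L^*$. Hence $L^\infty(0,\cdot)$ is the support function $\sigma_{\tilde X}$, and

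$$L(z,w+w')\le L(z,w)+\sigma_{\tilde X}(w').\tag{2.1}$$

Following [14] and [11], we extend the two functionals to $\mathcal B$ by

$$\begin{aligned}\mathcal J(x)&=\int L(x,\dot x)\,dt+\int\sigma_{\tilde X}(d^sx)+l(x(t_0),x(t_1)),\\ \tilde{\mathcal J}(p)&=\int \tilde L(p,\dot p)\,dt+\int\sigma_{X}(d^sp)+\tilde l(p(t_0),p(t_1)).\end{aligned}$$

Here $\int\sigma(d\mu)$ means $\int\sigma(d\mu/d|\mu|)\,d|\mu|$.

Call $x\in\mathcal A^2$ an *interior arc* for $L$ if $\int L(x,\dot x)dt<\infty$ and $x(t)\in\operatorname{int}X$ for all $t$. Let $C^\circ_L$ be the set of endpoint pairs of such arcs. Define $C^\circ_{\tilde L}$ in the same way from $\tilde L$ and $\tilde X$.

**Assumption 2.1** (Slater conditions and endpoint compatibility)**.**

(a) $0\in\operatorname{int}(\operatorname{dom}l-C_L^\circ)$.

(b) $0\in\operatorname{int}(\operatorname{dom}\tilde l-C_{\tilde L}^\circ)$.

(c) *For every $R$ there is $R'$ such that, whenever $(c_0,c_1)\in\operatorname{dom}l$ has norm at most $R$, there are $v_0,v_1$ with $|v_i|\le R'$ and $L(c_i,v_i)\le R'$ for $i=0,1$.*

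This assumption is in force through Section 4. Conditions (a) and (b) are counterparts of the attainability conditions in [16, (2.10)], though with interiors instead of relative interiors.

Condition (b) holds, for instance, if for some matrix $A$ and some $\rho>0$ and $\gamma$,

$$L(x,w)\ge\rho|w-Ax|-\gamma,\qquad l(c_0,c_1)\ge\rho|c_0|-\gamma.\tag{2.2}$$

Indeed, all small solutions of $\dot p=-A^*p$ are then interior arcs for $\tilde L$, and $\tilde l(b,0)<\infty$ for $|b|\le\rho$.

Condition (c) says that the endpoints permitted by $l$ are states permitted by $L$, locally uniformly. It holds whenever a closed convex state constraint is added to a running cost that has none, provided the constraint is also written into $l$. In particular, (1.1) satisfies Assumption 2.1 when $X$ is closed and convex, $(A,B)$ is controllable, and some feasible arc in $\mathcal A^2$ stays in $\operatorname{int}X$.

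We treat continuous and discrete time together. A *mesh size* is $h=0$ or $h=\tau/N$. For $h>0$, let $\mathcal L_h$ consist of the functions that are constant on each of the $N$ cells of length $h$, and put $\mathcal L_0=\mathcal L^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal L_h$, let $\mathcal A_h$ be the space of arcs with derivative in $\mathcal L_h$, and let $\mathcal H_h=\mathcal L_h\times\mathcal L_h\times\mathbb R^n\times\mathbb R^n$. For $x,p\in\mathcal A_h$ define

$$Ex=(\Pi x,\dot x,x(t_0),x(t_1)),\qquad \tilde Ep=(\dot p,\Pi p,p(t_0),-p(t_1)).$$

The range $\mathcal S_h$ of $E$ has the range of $\tilde E$ as its orthogonal complement $\mathcal S_h^\perp$ in $\mathcal H_h$. For $h=0$ this is [16, Proposition 2.7]. For $h>0$ it follows from integration by parts and a count of dimensions. The restrictions of $\Phi$ and $\Phi^*$ to $\mathcal H_h$ remain conjugate. We set

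$$V_h=\inf\{\Phi(\zeta)\mid\zeta\in\mathcal S_h\}.$$

For $h>0$ this is the optimal value in the midpoint discretization, whose objective is

$$\sum_{i=1}^N hL\Big(\frac{x_{i-1}+x_i}2,\frac{x_i-x_{i-1}}h\Big)+l(x_0,x_N).$$

Let $Q$ and $Q^\perp$ be the projections of $\mathcal H_h$ onto $\mathcal S_h$ and $\mathcal S_h^\perp$.

**Algorithm 2.2** (progressive decoupling in the dynamics)**.** *Fix $r>0$ and $x^0,p^0\in\mathcal A_h$. In iteration $k$ compute*

$$\zeta^k=\operatorname*{argmin}_\zeta\Big\{\Phi(\zeta)-\langle\tilde Ep^k,\zeta\rangle+\frac r2\|\zeta-Ex^k\|^2\Big\},\qquad \omega^k=\tilde Ep^k-r(\zeta^k-Ex^k),$$

*and update by $Ex^{k+1}=Q\zeta^k$ and $\tilde Ep^{k+1}=\tilde Ep^k-rQ^\perp\zeta^k$.*

For $h=0$ this is [16, Algorithm 3.1]. For $h>0$ an iteration consists of $N+1$ independent proximal steps in $\mathbb R^{2n}$ and one tridiagonal linear system for each coordinate.

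## 3 Making the duality inequality stable

From now on $C$ denotes constants, varying from line to line, that do not depend on $h$ or on the elements being estimated.

For $\zeta=(z,w,c_0,c_1)$ and $\omega=(q,y,b_0,b_1)$ in $\mathcal H_h$, put

$$d(\zeta)=\|Q^\perp\zeta\|,\qquad \tilde d(\omega)=\|Q\omega\|,\qquad x(t)=c_0+\int_{t_0}^tw,\qquad p(t)=b_0+\int_{t_0}^tq.$$

The linear map $\zeta\mapsto(z-\Pi x,\,c_1-x(t_1))$ vanishes on $\mathcal S_h$ and is bounded uniformly in $h$. This fact and its dual counterpart give

$$\|z-\Pi x\|_2+|c_1-x(t_1)|\le Cd(\zeta),\qquad \|y-\Pi p\|_2+|b_1+p(t_1)|\le C\tilde d(\omega).\tag{3.1}$$

Estimating cell by cell, we also have for every arc

$$\|x-\Pi x\|_2\le\sqrt h\,\|\dot x\|_1.\tag{3.2}$$

The first step is a quantitative form of the familiar principle, used in [13] and [14], that a Slater condition bounds the mass of the multipliers.

**Proposition 3.1** (coercivity in total variation)**.** *There are $h_0>0$ and $\rho>0$ such that, for all $h\le h_0$ and $\zeta,\omega\in\mathcal H_h$,*

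$$\Phi(\zeta)\ge\rho(|c_0|+\|w\|_1)-C(1+d(\zeta)),\qquad \Phi^*(\omega)\ge\rho(|b_0|+\|q\|_1)-C(1+\tilde d(\omega)).$$

**Proof.** We derive the second inequality from Assumption 2.1(a). The first follows from (b) in the same way, since $(P)$ is the dual of $(D)$.

By (a), there are $\varepsilon>0$ and finitely many pairs, each consisting of an interior arc $x^\circ$ and a point $(a_0,a_1)\in\operatorname{dom}l$ with $a_1=x^\circ(t_1)$, such that for every $b_0$ one of the pairs satisfies

$$(a_0-x^\circ(t_0))\cdot b_0\ge\varepsilon|b_0|.$$

Decrease $\varepsilon$ so that the closed $\varepsilon$-neighborhoods of the ranges of these arcs lie in $\operatorname{int}X$. The convex function $\inf_v\max\{L(\cdot,v),|v|\}$ is finite on $X$, so on those neighborhoods it stays below some $K$. It follows that, for all vectors $q,y$ and all $t$,

$$L^*(q,y)\ge x^\circ(t)\cdot q+\varepsilon|q|-K(1+|y|).\tag{3.3}$$

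Let $\Phi^*(\omega)<\infty$, and select the pair suited to $b_0$. Define

$$g=L^*(q,y)+L(x^\circ,\dot x^\circ)-x^\circ\cdot q-\dot x^\circ\cdot y\ge0,\qquad \theta=\tilde d(\omega)+\sqrt h\,\|q\|_1.$$

Then $\|y-p\|_2\le C\theta$ by (3.1) and (3.2). From (3.3),

$$\varepsilon|\dot p|\le g+(K+|\dot x^\circ|)(|p|+|y-p|)+K+|L(x^\circ,\dot x^\circ)|.$$

Since $\dot x^\circ\in\mathcal L^2$, Gronwall's inequality yields $\|q\|_1\le C(1+|b_0|+\int g+\theta)$.

On the other hand, $l^*(b_0,b_1)\ge a_0\cdot b_0+a_1\cdot b_1-l(a_0,a_1)$. Integrating $x^\circ\cdot\dot p+\dot x^\circ\cdot p$, we obtain

$$\begin{aligned}\Phi^*(\omega)&\ge\int g+(a_0-x^\circ(t_0))\cdot b_0+a_1\cdot(b_1+p(t_1))+\int\dot x^\circ\cdot(y-p)-C\\&\ge\int g+\varepsilon|b_0|-C(1+\theta).\end{aligned}$$

Together these estimates give $\Phi^*(\omega)\ge2\rho(|b_0|+\|q\|_1)-C(1+\theta)$ for some $\rho>0$. Choose $h_0$ with $C\sqrt{h_0}\le\rho$. □

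Weak duality says that $\Phi(\zeta)+\Phi^*(\omega)\ge0$ when both linkages hold exactly. Perturbing this is delicate, because a linkage error that is small in $\mathcal L^2$ can be large just where $q$ or $w$ concentrates. The time-independence of $L$ lets us spread such errors out. A related trade between $\mathcal L^2$ and uniform errors underlies the penalty estimates in [7], where it rests on regularity of the state. Our states may jump.

**Theorem 3.2** (stable duality inequality)**.** *Let $\psi(D)=D^{2/3}+D$. For all $h\le h_0$ and $\zeta,\omega\in\mathcal H_h$,*

$$\Phi(\zeta)+\Phi^*(\omega)\ge-C\psi\big(d(\zeta)+\tilde d(\omega)\big).\tag{3.4}$$

**Proof.** Put $D=d(\zeta)+\tilde d(\omega)$. For $D\ge1$ the claim follows from Proposition 3.1. So assume that $D\le1$ and that the left side of (3.4) is negative. Proposition 3.1 and (3.1) then bound $\|z\|_1$, $\|w\|_1$, $\|q\|_1$, $|c_i|$ and $|b_i|$ by a constant.

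Consider any $\zeta'=(z',w',c_0,c_1)\in\mathcal H_h$, with associated arc $x'=c_0+\int w'$. Splitting $\zeta'$ into $Ex'$ and a remainder gives

$$|\langle\zeta',\omega\rangle|\le C\Big[(1+\|w'\|_2)D+\|z'-\Pi x'\|_\infty+|c_1-x'(t_1)|\Big].\tag{3.5}$$

Let $e=z-\Pi x$, so that $\|e\|_2\le CD$.

Suppose first that $h>0$ and $D^{2/3}\le h$. Step functions satisfy $\|w\|_2\le h^{-1/2}\|w\|_1$ and $\|e\|_\infty\le h^{-1/2}\|e\|_2$. So (3.5) with $\zeta'=\zeta$ gives $|\langle\zeta,\omega\rangle|\le CDh^{-1/2}\le CD^{2/3}$, and Fenchel's inequality finishes this case.

In the remaining cases, let $\varepsilon\in(0,\tau]$, with $\varepsilon$ a multiple of $h$ if $h>0$.

*Cutting.* Among the $\lfloor\tau/\varepsilon\rfloor$ consecutive intervals of length $\varepsilon$ starting from $t_0$, there is one, $I$, with

$$\int_I(|z|+|w|)\,dt\le C\varepsilon.$$

Because $L$ has an affine minorant, $\int_IL(z,w)\,dt\ge-C\varepsilon$. For a function $f$ on $[t_0,t_1]$, let $f^\flat$ be the function on $[t_0,t_1-\varepsilon]$ obtained by removing $I$ and closing the gap. Extend $f^\flat$ by zero.

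*Shifting.* Take $v_0,v_1$ from Assumption 2.1(c). For $\theta\in[0,\varepsilon)$, with $\theta$ a multiple of $h$ if $h>0$, define

$$(z_\theta,w_\theta)(t)=\begin{cases}(c_0,v_0)&\text{for } t<t_0+\theta,\\ (z^\flat,w^\flat)(t-\theta)&\text{for } t_0+\theta\le t\le t_1-\varepsilon+\theta,\\ (c_1,v_1)&\text{for } t>t_1-\varepsilon+\theta.\end{cases}$$

Then $\zeta_\theta=(z_\theta,w_\theta,c_0,c_1)$ lies in $\mathcal H_h$ and has $\Phi(\zeta_\theta)\le\Phi(\zeta)+C\varepsilon$. Hence

$$\Phi(\zeta)+\Phi^*(\omega)\ge\langle\zeta_\theta,\omega\rangle-C\varepsilon.\tag{3.6}$$

On the three ranges of $t$, the arc $x_\theta=c_0+\int w_\theta$ is within $C\varepsilon$ of $c_0$, of $x^\flat(t-\theta)$, and of $x(t_1)$, respectively. The cut and the shift respect the cells. With (3.1), this gives

$$|z_\theta(t)-\Pi x_\theta(t)|\le|e^\flat(t-\theta)|+C(\varepsilon+D),\qquad |c_1-x_\theta(t_1)|\le C(\varepsilon+D).\tag{3.7}$$

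*Averaging.* Let $\zeta'$ be the uniform average of $\zeta_\theta$ over the allowed $\theta$. For $f\in\mathcal L_h$ and almost every $t$, the average of $|f^\flat(t-\theta)|$ is the mean of $|f^\flat|$ over an interval of length $\varepsilon$. It is therefore at most $\varepsilon^{-1}\|f\|_1$, and also at most $\varepsilon^{-1/2}\|f\|_2$.

The first bound gives $\|w'\|_\infty\le C/\varepsilon$. As $\|w'\|_1\le C$, it follows that $\|w'\|_2\le C\varepsilon^{-1/2}$. The second bound and (3.7) give

$$\|z'-\Pi x'\|_\infty+|c_1-x'(t_1)|\le C(\varepsilon+D\varepsilon^{-1/2}).$$

Averaging (3.6) and using (3.5), we arrive at

$$\Phi(\zeta)+\Phi^*(\omega)\ge-C(\varepsilon+D\varepsilon^{-1/2}).$$

Here $D>0$, by weak duality. Take $\varepsilon=\tau D^{2/3}$, rounded up to a multiple of $h$ if $h>0$. Since $h<D^{2/3}$, this proves (3.4). □

**Corollary 3.3** (optimal values)**.** *Let $h\le h_0$.*

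(a) *$V_h$ is finite, the infimum of $\Phi^*$ on $\mathcal S_h^\perp$ is $-V_h$, and on $\mathcal H_h$*

$$\Phi(\zeta)\ge V_h-C\psi(d(\zeta)),\qquad \Phi^*(\omega)\ge-V_h-C\psi(\tilde d(\omega)).\tag{3.8}$$

(b) $|V_h-V_0|\le Ch^{1/3}$.

(c) $\inf_{\mathcal B}\mathcal J=V_0=-\inf_{\mathcal B}\tilde{\mathcal J}$.

**Proof.** (a) For $m>0$ the function $\frac m2\tilde d^{\,2}$ is finite and continuous on $\mathcal H_h$. Fenchel's duality theorem therefore gives

$$\inf_{\mathcal S_h}\Big\{\Phi+\frac1{2m}\|\cdot\|^2\Big\}=-\inf_{\mathcal H_h}\Big\{\Phi^*+\frac m2\tilde d^{\,2}\Big\},$$

and likewise with the roles reversed. By (3.4), the sum of the two right sides is at most $\sup_{D\ge0}\{C\psi(D)-mD^2/4\}$, which tends to $0$ as $m\to\infty$. Combined with weak duality, this shows that $\inf_{\mathcal S_h}\Phi$ and $\inf_{\mathcal S_h^\perp}\Phi^*$ are finite and add up to $0$. Minimizing (3.4) over $\omega\in\mathcal S_h^\perp$, or over $\zeta\in\mathcal S_h$, gives (3.8).

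(b) By (a) and Proposition 3.1, $|V_h|\le C$, and every $x\in\mathcal A_h$ with $\Phi(Ex)\le V_h+1$ has $\|\dot x\|_1\le C$. By (3.2), $Ex$ is then within $C\sqrt h$ of $\mathcal S_0$. Inequality (3.8) for mesh size $0$ yields $V_h\ge V_0-Ch^{1/3}$. The dual argument gives the opposite bound.

(c) Let $x\in\mathcal B$, and partition $[t_0,t_1]$ into $N$ disjoint intervals $I$ of equal length. On each $I$, let $z$ be the mean of $x$ and let $w=dx(I)/|I|$. By Jensen's inequality and (2.1), the element $\zeta=(z,w,x(t_0),x(t_1))$ has $\Phi(\zeta)\le\mathcal J(x)$.

The arc $x(t_0)+\int w$ ends at $x(t_1)$, and on $I$ it differs from $z$ by at most $2|dx|(I)$. Thus the distance from $\zeta$ to $\mathcal S_0$ is $O(N^{-1/2})$, and (3.8) gives $\mathcal J(x)\ge V_0$. Since $\mathcal B\supset\mathcal A^2$, the infimum equals $V_0$. The dual assertion is proved in the same way. □

## 4 Running the algorithm without a fixed point

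In this section $h\le h_0$, and constants may also depend on $r$ and on a bound for $\|Ex^0\|+\|\tilde Ep^0\|$. Dividing $L$, $l$ and the dual elements by $r$ preserves Assumption 2.1, so in the proofs we take $r=1$.

Put $s^k=Ex^k+\tilde Ep^k$ and $\Delta^k=s^k-s^{k+1}$. The algorithm then reads

$$\zeta^k=\operatorname{prox}_\Phi(s^k),\qquad \omega^k=s^k-\zeta^k\in\partial\Phi(\zeta^k),\qquad s^{k+1}=Ts^k:=Q\zeta^k+Q^\perp\omega^k.$$

Consequently

$$\Delta^k=Q^\perp\zeta^k+Q\omega^k,\qquad \|\zeta^k-Ex^k\|=\|\omega^k-\tilde Ep^k\|=\|\Delta^k\|,\tag{4.1}$$

$$\Phi(\zeta^k)+\Phi^*(\omega^k)=\langle\zeta^k,\omega^k\rangle=\langle s^{k+1},\Delta^k\rangle.\tag{4.2}$$

The last equality also holds for differences. Monotonicity of $\partial\Phi$ then gives the well-known firm nonexpansiveness of $T$:

$$\|Ts-Ts'\|^2+\|(s-Ts)-(s'-Ts')\|^2\le\|s-s'\|^2.\tag{4.3}$$

In particular $\|\Delta^k\|$ is nonincreasing. Also $\|\Delta^0\|\le C$, because $\operatorname{prox}_\Phi$ is nonexpansive and does not depend on $h$.

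Let $\bar\zeta^k$ and $\bar\omega^k$ be the averages of $\zeta^j$ and $\omega^j$ over $0\le j<k$. Summing (4.1) and (4.2) and using convexity, as in [4] and [17], we get

$$d(\bar\zeta^k)+\tilde d(\bar\omega^k)\le\frac{2\|s^k-s^0\|}k,\qquad \Phi(\bar\zeta^k)+\Phi^*(\bar\omega^k)\le\frac{\|s^0\|^2-\|s^k\|^2}{2k}.\tag{4.4}$$

**Proposition 4.1** (slow escape)**.** *For all $k\ge1$, $\|s^k-s^0\|\le Ck^{1/4}$.*

**Proof.** Let $R=\|s^k-s^0\|$, and note that $R/k\le\|\Delta^0\|\le C$. Theorem 3.2 and (4.4) give $\|s^k\|^2-\|s^0\|^2\le Ck(R/k)^{2/3}$. Hence $R^2\le C+Ck^{1/3}R^{2/3}$, which implies the claim. □

The usual square-summation estimate for the steps, going back to [2], would now give $\|\Delta^k\|\le Ck^{-1/4}$. That makes (4.2) bounded but does not make it tend to zero. We gain the missing power by interpolating between the sequence and its second differences, in the manner of Landau's inequality.

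**Proposition 4.2** (decay of the steps)**.** *For all $k\ge1$, $\|\Delta^k\|\le Ck^{-3/8}$.*

**Proof.** Apply (4.3) along the orbits that start at $s^0$ and $s^i$. With Proposition 4.1, this gives

$$\|s^{j+i}-s^j\|\le Ci^{1/4},\qquad \sum_{j\ge0}\|\Delta^{j+i}-\Delta^j\|^2\le Ci^{1/2}.$$

For every integer $m\ge1$,

$$\Delta^j=\frac{s^j-s^{j+m}}m-\frac1m\sum_{i=0}^{m-1}(\Delta^{j+i}-\Delta^j).$$

Take the root mean square over $0\le j<k$, and use that $\|\Delta^j\|$ is nonincreasing:

$$\|\Delta^k\|\le Cm^{-3/4}+Cm^{1/4}k^{-1/2}.$$

Now choose $m=\lceil\sqrt k\,\rceil$. □

The arcs $x^k$ need not be feasible, so costs are evaluated at the nearby decoupled points $\zeta^k$.

**Theorem 4.3** (mesh-independent estimates)**.** *Under Assumption 2.1, Algorithm 2.2 satisfies the following for all $k\ge1$ and all mesh sizes $h\le h_0$, including $h=0$. The constant $C$ depends only on the problem, on $r$, and on a bound for the initial elements.*

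(a) *The arcs are bounded in total variation:*
$$|x^k(t_0)|+\|\dot x^k\|_1+|p^k(t_0)|+\|\dot p^k\|_1\le C.$$

(b) *The last iterates satisfy*
$$\|\zeta^k-Ex^k\|+\|\omega^k-\tilde Ep^k\|\le Ck^{-3/8},\qquad |\Phi(\zeta^k)-V_h|+|\Phi^*(\omega^k)+V_h|\le Ck^{-1/8}.$$
*In particular, $|\Phi(\zeta^k)-V_0|\le C(k^{-1/8}+h^{1/3})$.*

(c) *The averages satisfy*
$$d(\bar\zeta^k)+\tilde d(\bar\omega^k)\le Ck^{-3/4},\qquad |\Phi(\bar\zeta^k)-V_h|+|\Phi^*(\bar\omega^k)+V_h|\le Ck^{-1/2}.$$

**Proof.** The first estimate in (b) follows from (4.1) and Proposition 4.2. By (4.2) and both propositions,

$$\Phi(\zeta^k)+\Phi^*(\omega^k)\le\|s^{k+1}\|\,\|\Delta^k\|\le Ck^{-1/8}.\tag{4.5}$$

By (3.8), each of $\Phi(\zeta^k)-V_h$ and $\Phi^*(\omega^k)+V_h$ is at least $-Ck^{-1/4}$. Their sum is bounded above by (4.5). Together with Corollary 3.3(b), this proves (b).

Next, (4.5) and Proposition 3.1 bound $|c_0|+\|w\|_1$ for $\zeta^k$ and $|b_0|+\|q\|_1$ for $\omega^k$. By (4.1) these bounds pass to $x^k$ and $p^k$, proving (a).

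Part (c) follows like (b), from (4.4), Proposition 4.1 and (3.8). □

To pass to the limit we use the lower semicontinuity theorem for convex functions of measures. Let $f$ be closed, proper and convex, and let compact intervals $I_\nu$ converge to a compact interval $I$. Suppose that the measures $\phi_\nu\,dt$ on $I_\nu$ converge weak\* to $\phi\,dt+\mu^s$, with $\mu^s$ singular. Then

$$\int_If(\phi)\,dt+\int f^\infty(d\mu^s)\le\liminf_\nu\int_{I_\nu}f(\phi_\nu)\,dt.\tag{4.6}$$

This is [1, Theorem 2.34], after a translation and the subtraction of an affine minorant.

**Theorem 4.4** (convergence to solutions of bounded variation)**.** *Let Assumption 2.1 hold, let $k_\nu\to\infty$, and let $h_\nu\to0$, with $h_\nu\equiv0$ allowed. Let $x_\nu,p_\nu$ be the arcs produced by $k_\nu$ iterations of Algorithm 2.2 with mesh size $h_\nu\le h_0$, for a fixed $r$ and bounded initial elements.*

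(a) *Every subsequence of $(x_\nu,p_\nu)$ has a further subsequence converging at every $t\in[t_0,t_1]$. Every such limit $(\bar x,\bar p)$ solves $(P)$ and $(D)$ over $\mathcal B$, with $\mathcal J(\bar x)=V_0=-\tilde{\mathcal J}(\bar p)$. Hence the $\mathcal L^2$ distances from $x_\nu$ and $p_\nu$ to the solution sets tend to $0$.*

(b) *Along such a subsequence, $x_\nu\to\bar x$ uniformly on every compact set containing no atom of $d\bar x$. The same holds for $p_\nu$ and $\bar p$.*

*These conclusions also hold when $x_\nu,p_\nu$ are exact solutions of the discretized primal and dual problems.*

**Proof.** Write $\zeta_\nu$ for the decoupled point that goes with $x_\nu$, and $z_\nu,w_\nu$ for its first two components. We use only that

- $x_\nu$ is uniformly bounded and bounded in variation,
- $\|\zeta_\nu-Ex_\nu\|\to0$,
- $\Phi(\zeta_\nu)\to V_0$.

For the iterates these facts come from Theorem 4.3. For exact solutions, with $\zeta_\nu=Ex_\nu$, they come from Proposition 3.1 and Corollary 3.3. The dual arcs are treated in the same way.

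(a) Helly's theorem gives a subsequence converging everywhere to some $\bar x\in\mathcal B$. Then $z_\nu\to\bar x$ in $\mathcal L^2$, by (3.2) and bounded convergence. The measures $\dot x_\nu\,dt$ are bounded and converge to $d\bar x$ as distributions on $\mathbb R$, so $w_\nu\,dt\to d\bar x$ weak\*. The endpoint components of $\zeta_\nu$ converge to $\bar x(t_0)$ and $\bar x(t_1)$. By (4.6) and the closedness of $l$, we have $\mathcal J(\bar x)\le V_0$. Corollary 3.3(c) shows that $\bar x$ is optimal.

(b) Suppose $t$ is not an atom of $d\bar x$, so that the extension of $\bar x$ has equal one-sided limits $a'$ at $t$. Let $t_\nu\to t$, and suppose that $x_\nu(t_\nu)\to a$ along a subsequence.

The restriction of $w_\nu\,dt$ to $[t_0,t_\nu]$ converges to the restriction of $d\bar x$ to $[t_0,t]$ plus an atom $a-a'$ at $t$. The restriction to $[t_\nu,t_1]$ converges to the rest of $d\bar x$ plus an atom $a'-a$. Applying (4.6) to the two pieces separately gives

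$$V_0\ge\mathcal J(\bar x)+\sigma_{\tilde X}(a-a')+\sigma_{\tilde X}(a'-a).$$

Since $\mathcal J(\bar x)=V_0$ and $\tilde X$ has nonempty interior, $a=a'$. The choice $t_\nu\equiv t$ shows that $\bar x(t)=a'$. Thus $\bar x$ is continuous at $t$, and $x_\nu(t_\nu)\to\bar x(t)$ whenever $t_\nu\to t$. This implies (b). □

In particular, suppose that all solutions of $(P)$ in $\mathcal B$ have the same initial point and the same measure $dx$. Then the whole primal sequence converges at every time that is not a jump time, and it converges uniformly if there are no jumps. The same holds for the dual sequence.

## 5 Limits of the Results

Throughout this section $h=0$, $r=1$ and $x^0=p^0=0$.

**Example 5.1** (the rate for averages is exact)**.** On $[0,2\pi]$ with $n=1$, let $L(x,w)=2|x-1|+|w|$, and let $l$ be the indicator of $\{c_0=0\}$. Assumption 2.1 holds, with (b) coming from (2.2).

An arc $x\in\mathcal A^2$ with $x(0)=0$ has $\|\dot x\|_1\ge1-\int_0^1|x-1|\,dt$ and $|x(t)|\le\sqrt t\,\|\dot x\|_2$. Therefore

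$$\mathcal J(x)\ge1+\int_0^1|x-1|\,dt\ge1+\frac1{8(1+\|\dot x\|_2^2)}.$$

An immediate jump to $1$ costs exactly $1$. So $V_0=1$, and there is no solution in $\mathcal A^2$.

Apply the inequality to the arc associated with $\bar\zeta^k$. Since $\|\bar\zeta^k\|\le Ck^{1/4}$, estimate (3.1) and Theorem 4.3(c) give

$$\Phi(\bar\zeta^k)-V_0\ge ck^{-1/2}-Ck^{-3/4}\quad\text{for some } c>0.$$

The rate $k^{-1/2}$ is thus attained.

**Example 5.2** (subsequences are needed)**.** On $[0,2\pi]$ with $n=2$, let $A$ be the rotation through $\pi/2$, and let $e(t)=(\cos t,\sin t)$. Let $X_0$ be the convex hull of the unit disk and the point $(2,0)$, and let $X_1=[-2,2]\times[-1,1]$. The compact convex sets $X$ with $X_0\subset X\subset X_1$ form a complete space in the Hausdorff metric.

For such an $X$, let $L$ be the indicator of $\{(z,Az)\mid z\in X\}$. Let $l(c_0,c_1)=-\rho$ if $c_0=(\rho,0)$ with $0\le\rho\le3/2$ and $c_1\in X_0$, and let $l=\infty$ otherwise. Assumption 2.1 holds, and the unique primal solution is $e$. *For a generic $X$, the sequence $p^k$ does not converge, even weakly in $\mathcal L^2$.*

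To see this, note that for $p\in\mathcal A^2$ the relation $\tilde Ep\in\partial\Phi(Ee)$ means

$$\dot p+A^*p\in N_X(e(t))\ \text{ a.e.},\qquad p(0)\cdot e(0)=-1,\qquad p(2\pi)=0.$$

So $\phi=p\cdot e$ goes from $-1$ to $0$, and $\dot\phi=0$ almost everywhere off the contact set $\{t\mid e(t)\in\operatorname{bdry}X\}$.

Suppose the contact set consists of a short interval around $\pi/2$ and the single point $3\pi/2$. Then such a $p$ exists, namely $\phi e$ with $\phi$ increasing linearly on that interval. By [15, Theorem 1], the numbers

$$m_k(X)=\int_{3\pi/4}^{5\pi/4}p^k\cdot e\,dt$$

tend to $0$. With the roles of $\pi/2$ and $3\pi/2$ exchanged, they tend to $-\pi/2$.

Both kinds of sets are dense. Indeed, $(1-\varepsilon)X+\varepsilon X_1$ has just the two contact times, and it can be intersected with the half-planes $e(t)\cdot z\le1$ for $t$ in a short interval around either one. Each $m_k$ is continuous in $X$, by dominated convergence in the proximal steps. Baire's theorem now shows that, for generic $X$, both $0$ and $-\pi/2$ are cluster points of $m_k(X)$.

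For $X=X_1$ the contact set is null, so there is no dual solution in $\mathcal A^2$. The product of this problem with Example 5.1 satisfies Assumption 2.1 and has neither a primal nor a dual solution in $\mathcal A^2$.

**Example 5.3** (the endpoint condition is needed)**.** Let $n=1$. Let $L(x,w)=|w|$ for $|x|\le1$ and $L=\infty$ otherwise, and let $l(c_0,c_1)=\frac12(c_0-3)^2+\frac12c_1^2$. Then $\tilde L=L$ and $\tilde l(p_0,p_1)=\frac12p_0^2+3p_0+\frac12p_1^2$. Conditions (a) and (b) of Assumption 2.1 hold, but (c) fails. Over $\mathcal A^2$, the primal value is $5/2$, attained by $x\equiv1$, while the dual value is $2$, attained by $p\equiv-1$.

In [16], the time-independence of $L$ is adopted for convenience. Once jumps are allowed, it cannot simply be omitted.

**Theorem 5.4** (failure under time dependence)**.** *There is a problem on $[0,3]$, with state $x=(\alpha,\beta)$, of the form*

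$$\begin{gathered}\text{minimize }\ \alpha(0)+\int g(t)\,|\beta-\kappa(t)\alpha+\eta(t)|\,dt\\ \text{subject to }\ \dot\alpha=0,\quad|\dot\beta|\le f(t),\quad\alpha\ge-c(t),\end{gathered}$$

*with measurable coefficients, where $f,g\ge0$ are summable, $\kappa,\eta$ are bounded and $0<c\le\infty$, that has the following properties. It satisfies Assumption 2.1, read with time-dependent $L$, $X$ and $\tilde X$. It has optimal arcs, and all of them have $\alpha\equiv0$. Yet the iterates have $\limsup_k\|\alpha^k\|_2>0$.*

**Proof.** The idea is to let the multiplier of the state constraint collect on a very short interval, where it can change only slowly. A weak oscillation elsewhere then forces part of it to be released, which drives $\alpha$ upward.

*The data.* Unless stated otherwise, $f=g=\kappa=\eta=0$ and $c=\infty$. Put $c=1$ on $I^5_0=[1/2,1]$. Starting at $t=1$, lay blocks $j=1,2,\dots$ end to end. Block $j$ has positive parameters $\eta_j\le2^{-j-4}$ and $\kappa_j,\mu_j,\lambda_j\le\eta_j/4$, and consists of five consecutive intervals:

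| interval | length | coefficients |
|---|---|---|
| $I_j^1$ | $4\eta_j$ | $g=1$ |
| $I_j^2$ | $\lambda_j$ | $f=4\eta_j/\lambda_j$ |
| $I_j^3$ | $(1+\kappa_j^2)\lambda_j$ | $g=4\eta_j/((1+\kappa_j^2)\lambda_j)$, $\ \kappa=\kappa_j$, $\ \eta=\eta_j$ |
| $I_j^4$ | $4\eta_j$ | $f=1$ |
| $I_j^5$ | $\mu_j\lambda_j$ | $c=2^{-j}$ |

The blocks fit in $[1,2]$, and $f$ and $g$ are summable. Feasibility forces $\alpha\ge0$. The cost $0$ is attained with $\alpha=0$ by an absolutely continuous $\beta$ that equals $0$ on each $I^1_j$ and $-\eta_j$ on each $I_j^3$.

The constant arc $(1,0)$ is interior and $l$ is finite, which gives Assumption 2.1(a). There is no dual state constraint. Dual arcs of finite running cost can start anywhere, lower their first component by any amount on $I_0^5$, and make any small change in their second component on $I_1^1$. As $\operatorname{dom}\tilde l=\{((1,0),0)\}$, this gives (b). Condition (c) holds because $L(t,\cdot,0)=0$ near both ends.

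We choose the parameters inductively. Consider the problem with only blocks $1,\dots,j$ present. Suppose the earlier blocks and $\eta=\eta_j$ are fixed. Drop the index $j$, and put $\epsilon=2^{-j}$. We will choose $\kappa,\mu,\lambda$ so that

$$\max_t\alpha^k(t)>1\quad\text{for some }k\ge j.\tag{5.1}$$

*A slow system.* We construct scalar functions $u,m,b,\alpha$ of a variable $\sigma$, starting from $u=m=b=0$, that satisfy

$$\begin{gathered}u'=-m,\qquad m'=u+\eta-\kappa\alpha,\qquad b'=-\mu(\alpha+\epsilon),\\ \alpha+2\epsilon\ge0,\qquad 1-b-\kappa m\ge0,\qquad(\alpha+2\epsilon)(1-b-\kappa m)=0.\end{gathered}\tag{5.2}$$

At first take $\alpha=-2\epsilon$. With $\hat\eta=\eta+2\kappa\epsilon$, the solution is

$$u=\hat\eta(\cos\sigma-1),\qquad m=\hat\eta\sin\sigma,\qquad b=\mu\epsilon\sigma.$$

For small $\kappa$, let $\phi=\arcsin(6\kappa/\hat\eta)$ and $\sigma_1=2\pi N+\pi/2-\phi$, with the integer $N$ chosen so that

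$$\mu:=\frac{1-\kappa\hat\eta\cos\phi}{\epsilon\sigma_1}\in[\kappa^2,2\kappa^2].$$

Then $b+\kappa m$ equals $1$ at $\sigma_1$ and is increasing on $[2\pi N,\sigma_1]$. For $\sigma\le2\pi N$ it is at most

$$1-\mu\epsilon(\pi/2-\phi)+\kappa\hat\eta(1-\cos\phi).$$

The last term is $O(\kappa^3)$, so this is less than $1$ for small $\kappa$. Fix such a $\kappa$.

After $\sigma_1$, continue the differential equations with

$$\alpha=\frac{\kappa(u+\eta)-\mu\epsilon}{\mu+\kappa^2},$$

which keeps $b+\kappa m=1$. At $\sigma_1$ we have $u+\eta=(6-2\epsilon)\kappa$, so this $\alpha$ starts in $[4/3,3)$. Stop at some $\sigma_2>\sigma_1$ so close to $\sigma_1$ that $1<\alpha<3$ and $b>1/2$ in between, and $|u|,|m|<3\eta$ throughout.

*Comparison with the algorithm.* From here on, $O(\cdot)$ refers to $\lambda\to0$ with the other parameters fixed. To a value $(u,m,b,\alpha)$ along (5.2), associate arcs $x=(\alpha,\beta)$ and $p$ that are affine on each listed interval and constant elsewhere, as follows.

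- The function $\beta$ starts at $0$. In each block it moves to a level on the second interval and returns to $0$ on the fourth. The level is $u$ in block $j$ and $\kappa_i\alpha-\eta_i$ in block $i<j$.
- The arc $p$ starts at $(1,0)$. With $v=(-\kappa,1)$, its only increments are $-(1-b-\kappa m,\,0)$ on $I^5_{j-1}$, $(0,-m)$ on $I^1$, $mv$ on $I^3$, and $(-b,0)$ on $I^5$. It ends at $0$.

Let $\hat s=Ex+\tilde Ep$. Let $\chi=(\chi_1,\chi_2,0,0)$ vanish except that

$$\chi_1=\frac{u+\eta-\kappa\alpha}{|v|^2}\,v\ \text{ on }I^3,\qquad \chi_1=(\alpha+\epsilon,0)\ \text{ on }I^5,\qquad \chi_2=(0,m)\ \text{ on }I^2.$$

For small $\lambda$, the elements $\zeta=Ex-\chi$ and $\omega=\tilde Ep+\chi$ satisfy $\omega\in\partial\Phi(\zeta)$. This is checked interval by interval.

- On $I^2$ the velocity in $\zeta$ is admissible, and the second component of $y$ is $0$.
- On $I^3$ the state in $\zeta$ is at the kink of the cost, and $q$ is a multiple of $v$ with coefficient in $[-g,g]$.
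- On $I^5$ the constraint is active at $\zeta$, and the first component of $q$ is $\alpha+\epsilon-b/(\mu\lambda)\le0$.
- Elsewhere $(\dot p,p)\in\partial L(t,x,\dot x)$ holds directly. On $I^5_{j-1}$ this is the second line of (5.2).
- The endpoint components of $\omega$ equal the gradient of $l$.

Thus $\zeta=\operatorname{prox}_\Phi(\hat s)$ and $T\hat s-\hat s=Q^\perp\chi-Q\chi$. Since $\|\chi_i\|_1=O(\lambda)$, the element $(\chi_1,0,0,0)$ is within $O(\lambda)$ of $\mathcal S^\perp$, and $(0,\chi_2,0,0)$ is within $O(\lambda)$ of $\mathcal S$. Therefore

$$T\hat s-\hat s=(\chi_1,-\chi_2,0,0)+O(\lambda).$$

By (5.2) and the lengths of $I^2$, $I^3$ and $I^5$, the right side equals $\hat s(\sigma+\lambda)-\hat s(\sigma)$ up to $O(\lambda)$. The one exception is the step that crosses $\sigma_1$, where the error is $O(1)$. Also $\|\hat s(0)\|=O(1)$. Nonexpansiveness of $T$ now gives

$$\|s^k-\hat s(\lambda k)\|=O(1)\quad\text{for }\lambda k\le\sigma_2.$$

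Let $b^k$ be the decrease of the first component of $p^k$ across $I^5$. By the Cauchy–Schwarz inequality, $b^k=b(\lambda k)+O(\sqrt\lambda)$. The update gives $\dot p^{k+1}-\dot p^k=x^{k+1}-z^k$, and on $I^5$ the first component of $z^k$ is at least $-\epsilon$. Hence

$$b^k-b^{k+1}\le\mu\lambda\big(\max_t\alpha^{k+1}(t)+\epsilon\big).$$

But $b(\sigma_1)-b(\sigma_2)>\mu(1+\epsilon)(\sigma_2-\sigma_1)$. Summing over the steps between $\sigma_1/\lambda$ and $\sigma_2/\lambda$ proves (5.1) for small $\lambda$.

*Assembling the blocks.* Each integrand $L(t,\cdot)$ has a minimizer of norm at most $1/2$, so $|\operatorname{prox}_{L(t,\cdot)}(a)|\le|a|+1$. Adding the later blocks therefore changes $Ts$ by at most the $\mathcal L^2$ norm of $2|s(\cdot)|+2$ over those blocks. If their total length is small enough, the finitely many iterates involved in (5.1) change so little that (5.1) survives. Choosing the $\eta_i$ to decrease fast enough meets this requirement for every $j$.

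In the final problem, then, $\max_t\alpha^k(t)>1$ for infinitely many $k$. By (4.1), $\|\dot\alpha^k\|_2\le\|\Delta^0\|$, so the functions $\alpha^k$ are equicontinuous. Hence $\limsup_k\|\alpha^k\|_2>0$. □

Two questions remain open. One is how much regularity in $t$ separates Theorem 4.4 from Theorem 5.4. The other is whether the exponent $1/8$ for the last iterate and the exponent $1/3$ for the mesh can be improved. We do not claim that either is sharp.
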